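\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{approach}{Approach}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hel}{\mathsf{h}^2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Federated Learning with Sublinear Objective-Hiding: An Equivalence with Replicability for I.I.D.\ Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federator that wants to learn one of $T$ objectives without telling the clients which one can have them report on all $T$. We determine when fewer than order $T$ bits suffice. We assume honest-but-curious parties, a public coin, and datasets over finite alphabets, drawn independently for each client and objective from unknown populations common to all clients. The federator needs an $\ell$-bit answer that is valid for the population. The cost is the number of bits sent by the clients.

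Every such task has an \emph{instability} $\delta\in[0,1]$, which measures how far a single client is from solving it replicably. We prove that hiding one of $T$ copies of the task costs at least $0.8\,\delta T$ bits, for any number of clients and rounds. Conversely, for a fixed number of colluders and a fixed slack in the error probability, $O(\delta T+\ell)$ bits suffice whenever $\delta$ is below a constant. Adding perfect data privacy multiplies this bound by at most $\ell$, and some tasks require this factor.

For agnostic learning of the binary labels of $s$ public samples to excess error $\alpha\le1/40$, with $m$ examples per client and $m$ at least a constant multiple of $s/\alpha^2$, objective-hiding alone costs $\Theta(Ts^2/(m\alpha^2))$ bits, up to an additive $O(s)$.
\end{abstract}

\section{Introduction}

We study federated learning (FL) in which the federator wants a model for one of $T$ public objectives and the clients must not find out which. Egger, Urbanke and Bitar~\cite{egger} introduced this requirement, called objective-hiding. In their protocol, each objective is assigned to $\rho$ clients, who train local models, label a public dataset, and secret-share the labels. The federator then obtains the sum of the labels for its objective by private information retrieval (PIR). To deliver one label vector, the clients send at least $2T\rho$ vectors.

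The factor $T$ is the main obstacle to hiding an objective among many candidates. Better codes cannot remove it. If the exact sum must be returned for all inputs, then each client faces the other parties as the only server of a PIR scheme, and single-server PIR needs linear communication~\cite{chor}. Efficient PIR needs redundant storage, and separately trained models are not copies of each other.

A federator, however, wants an accurate model, and the sum is only one way to get it. Many answers are acceptable, no particular client is indispensable, and the single-server argument no longer applies. This leaves the question that the framework of~\cite{egger} was built to address: \textit{How much communication is needed to learn an objective without revealing it, and for which learning tasks can the factor $T$ be avoided?}

For clients whose datasets are independent and identically distributed (i.i.d.), we show that the answer is given by \emph{replicability}~\cite{ilps}. An algorithm is replicable if two runs on independent datasets, with the same random seed, usually return the same output. Clients that run such an algorithm create nearly identical databases without talking, which is what PIR needs. We prove that there is no other way to a sublinear cost. Any protocol with a small cost per objective contains a replicable algorithm that uses the data of one client. This holds even if the protocol spreads its work over a huge number of clients and none of them ever computes an answer.

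Our contributions are the following. Throughout, constants may depend on the number $z_q$ of colluding clients and on a slack $\gamma$ in the error probability.
\begin{itemize}
\item We define the instability $\delta_t$ of objective $t$, a single-client quantity based on the Hellinger distance. If all $\delta_t$ are below a constant, then $z_q+1$ clients can hide the objective with $O(\sum_t\delta_t+\ell)$ bits, where $\ell$ is the length of an answer, while adding $\gamma$ to the error probability (Theorem~\ref{thm:scheme}).
\item When the objectives have independent data, every protocol needs $0.8\sum_t\delta_t$ bits, even without collusion and without data privacy (Theorem~\ref{thm:converse}). This characterizes the sublinear regime for every statistical task over finite alphabets (Corollary~\ref{cor:equiv}).
\item Perfect data privacy from the clients and from the federator can be added at total cost $O(\ell(1+\sum_t\delta_t))$. The extra factor $\ell$ is unavoidable in general (Theorems~\ref{thm:private} and~\ref{thm:separation}).
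\item For agnostic classification we obtain the order-optimal trade-off between communication, local data and accuracy once a client has enough data to learn alone. For clients with less data we obtain a lower bound that explains the factor $T\rho$ of~\cite{egger} (Theorem~\ref{thm:class}).
\end{itemize}

\begin{remark}
Our results concern communication. The participating clients still train on all $T$ objectives, and we do not bound the running time of the sampling step in our schemes.
\end{remark}

\section{Related Work}
We discuss the four areas on which we draw, and indicate which tools come from each.

\paragraph{Objective-Hiding and Secure Aggregation}
The closest work is~\cite{egger}, from which we take the problem, the three privacy requirements and the way of counting communication. Capacity results for secure summation without a trusted dealer were obtained recently in~\cite{yi,sun}. These works compute exact sums. We are not aware of an earlier bound for objective-hiding with a statistical accuracy requirement.

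\paragraph{PIR}
Our query stage is the basic linear scheme of Chor et al.~\cite{chor}, made symmetric by shared keys as in~\cite{gertner}. Fanti and Ramchandran~\cite{fanti} study servers whose copies differ in a few records, which they locate and exclude from the query. Our pruning stage has the same purpose, and uses hierarchical equality tests in the spirit of~\cite{fknn}. In our setting no database is given, and the protocol decides what to replicate.

\paragraph{Replicability}
Replicability was defined in~\cite{ilps}. Ghazi, Kumar and Manurangsi~\cite{ghazi} use correlated sampling to make different users output the same hypothesis, for the purpose of user-level differential privacy. The relation between replicability and closeness of output distributions is due to~\cite{bun,kalavasis}. The idea of composing many distributionally stable algorithms and applying correlated sampling only once comes from work on replicable composition~\cite{bun,banihashem}. Sample lower bounds for replicable algorithms appear in~\cite{bun,hopkins,notsostrong}. Our converse goes in a different direction: it constructs a replicable algorithm from a communication protocol.

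\paragraph{Distributed Estimation}
We use information complexity and the cut-and-paste property of protocols~\cite{bjks}, together with an inequality of Jayram~\cite{jayram}. These tools gave tight bounds for estimating all coordinates of a Gaussian mean~\cite{garg,bgmnw}. Our federator estimates one coordinate only, and the task is arbitrary. Our classification bound also uses the link between scores and mutual information~\cite{barnes} and a fingerprinting identity~\cite{dwork}.

\section{Preliminaries and System Model}

\textbf{Notation.} Let $[a]=\{1,\dots,a\}$. The divergence $\KL$ and the mutual information $\I$ are in nats unless stated otherwise. We write $\TV$ for total variation distance and
\[
\hel(p,q)=1-\sum_y\sqrt{p(y)q(y)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2
\]
for squared Hellinger distance. The function $\hel$ is jointly convex, does not increase under processing, and is subadditive over product distributions. Moreover,
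\begin{equation}\label{eq:hel}
\hel\le\TV\le\sqrt{2\hel},\qquad \hel\le\tfrac12\KL .
\end{equation}

\textbf{Tasks.} A task consists of a finite set $\cX$ of possible datasets and a family of \emph{populations} $\theta$. Each population specifies a distribution $P_\theta$ on $\cX$ and a nonempty set $G_\theta\subseteq\{0,1\}^\ell$ of acceptable answers. For example, $P_\theta$ may be the law of $m$ training examples and $G_\theta$ the set of accurate labelings of a public dataset. Since $P_\theta$ is the law of a whole dataset, it may first draw a client-specific distribution and then sample from it. This form of heterogeneity is therefore covered.

Each objective $t\in[T]$ has its own task and an unknown population $\theta_t$. Client $i\in[n]$ holds $D_i=(D_{i,1},\dots,D_{i,T})$, where all $D_{i,t}\sim P_{\theta_t}$ are independent. The federator holds an index $j\in[T]$ and outputs a string $Y$. A protocol has \emph{error} at most $\beta$ if $\Pr[Y\notin G_{\theta_j}]\le\beta$ for all $j$ and all $(\theta_1,\dots,\theta_T)$.

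\textbf{Protocols.} All parties follow the protocol. They have independent private randomness and see a public coin $\omega$. A protocol is a fixed finite sequence of steps. In each step, a designated party sends a message to another over a private link. The message belongs to a prefix-free code determined by $\omega$ and the earlier messages on that link. The code may consist of the empty word alone. Any task assignment is a special case, since a client may ignore part of its data.

The \emph{cost} $C$ is the expected number of bits sent by the clients, to each other and to the federator, in the worst case over $j$ and the populations. As in~\cite{egger}, the federator's messages are not charged. Remark~\ref{rem:upload} accounts for them.

\textbf{Privacy Guarantees.} The view of a party consists of its input, its randomness, $\omega$, and the messages on its links. As in~\cite{egger}, the federator does not collude with clients.

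\begin{definition}[Objective-Hiding]\label{def:hide}
A protocol hides the objective from $z_q$ clients if, for all fixed datasets, the joint view of any set of at most $z_q$ clients has a law that does not depend on $j$. It is \emph{$\varepsilon$-hiding} if, for all fixed datasets, changing $j$ multiplies the probability of any event in the view of a single client by at most $e^\varepsilon$.
\end{definition}

Hiding from $z_q\ge1$ clients implies $0$-hiding. We write $C^\star(\beta)$ for the infimum of the cost over all $n$ and all protocols that have error at most $\beta$ and hide the objective from $z_q\geq 1$ clients.

\begin{definition}[Data Privacy from Clients]\label{def:clients}
For every $j$, the law of the joint view of any set of at most $z_s$ clients depends on the datasets only through those that these clients hold.
\end{definition}

\begin{definition}[Data Privacy from the Federator]\label{def:fed}
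For every distribution of the datasets, the federator's view is conditionally independent of them given $j$, $\omega$, its own randomness, and its $\ell$-bit output $Y$.
\end{definition}

\textbf{Instability and Replicability.} A local algorithm $A$ maps a dataset $x\in\cX$ to a distribution $A(x)$ on $\{0,1\}^\ell$.

\begin{definition}[Instability]\label{def:inst}
The instability of a task at error $\beta$ is $\delta(\beta)=\min_A\sup_\theta F_\theta(A)$, where
\[
F_\theta(A)=\min_{R:\,R(G_\theta)\ge1-\beta}\ \E_{D\sim P_\theta}\,\hel(A(D),R).
\]
\end{definition}

A task has small instability if one client can compute a distribution that is close to an accurate reference $R$, where $R$ depends on the population but not on the client's data. Each $F_\theta$ is continuous and convex on a compact convex set, so the minima exist. We write $\delta_t(\beta)$ for the instability of objective $t$ and put
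\[
\Delta(\beta)=\sum_{t=1}^T\delta_t(\beta).
\]

An algorithm $A(x;r)$ with seed $r$ is \emph{$\nu$-replicable}~\cite{ilps} if $\Pr[A(D;r)\ne A(D';r)]\le\nu$ for every $\theta$ and independent $D,D'\sim P_\theta$. Its error is $\sup_\theta\Pr[A(D;r)\notin G_\theta]$.

We use \emph{correlated sampling}~\cite{holenstein}. On a finite set, a public coin determines a sample $\sigma(p)\sim p$ for every distribution $p$, in such a way that
\begin{equation}\label{eq:cs}
\Pr[\sigma(p)\ne\sigma(q)]\le2\,\TV(p,q)\le\sqrt{8\hel(p,q)}.
\end{equation}

\section{Problem Illustration Through the Lens of a Single Label}

\begin{example}\label{ex:coin}
There is one public sample, two clients, and no collusion. For objective $t$, each client has $m$ independent votes in $\{\pm1\}$ with unknown mean $\theta_t$, and computes their average $\hat\theta_t$. The federator must output the sign of $\theta_j$ whenever $|\theta_j|>\alpha$. Assume $m\gg1/\alpha^2$.
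\end{example}

Suppose each client stores one bit per objective. Split the objectives into blocks of length $w$. The federator sends a uniformly random subset of $[T]$ to the first client, and the same subset with the membership of $j$ flipped to the second. For every block, each client returns the parity of its selected bits. This hides $j$ and costs $2\lceil T/w\rceil$ bits. The two parities for the block of $j$ add up to the desired bit, provided that the clients agree on that entire block. The question is how long the blocks can be.

\begin{approach}[Separate Rounding]
For each $t$, both clients compare $\hat\theta_t$ with a public threshold that is uniform in $[-\alpha/2,\alpha/2]$, as in~\cite{ilps}. They disagree with probability at most $\sqrt{2/m}/\alpha$. This permits $w=\Theta(\alpha\sqrt m)$ and gives cost $O(1+T/(\alpha\sqrt m))$.
\end{approach}

\begin{approach}[Joint Sampling]\label{app:joint}
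Each client forms the distribution on $\{\pm1\}$ with log-odds $\lambda\hat\theta_t$, where $\lambda=\ln(1/\beta)/\alpha$. The reference with log-odds $\lambda\theta_t$ errs with probability at most $\beta$, and the expected squared Hellinger distance between the two is $O(\lambda^2/m)$. The clients apply correlated sampling once to the product distribution of a whole block. Squared distances add, so for constant $\beta$ we may take $w=\Theta(m\alpha^2)$. The cost is $O(1+T/(m\alpha^2))$.
\end{approach}

One might hope to do better by recruiting many clients and averaging out their noise. Theorem~\ref{thm:class} with $d=1$ shows that, for small $\alpha$ and small constant error, this gains at most a constant factor over Approach~\ref{app:joint}.

\section{General Scheme}\label{sec:scheme}

Fix $\beta$ and a slack $\gamma\in(0,1)$. The scheme uses $k=z_q+1$ clients and the parameters
\begin{equation}\label{eq:param}
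\eta=\frac{\gamma^2}{32k^2},\qquad b=\Big\lceil\log_2\frac8\gamma\Big\rceil .
\end{equation}
Assume $\delta_t(\beta)\le\eta$ for every $t$, and let $A_t$ attain the minimum in Definition~\ref{def:inst}. Sums of bit strings are over $\F_2$.

\paragraph{Sampling Stage}
Scan the objectives in order, and close a block whenever adding the next objective would raise its total instability above $\eta$. Two consecutive blocks have total instability above $\eta$, so the number $B$ of blocks satisfies
\begin{equation}\label{eq:B}
B\le1+2\Delta(\beta)/\eta .
\end{equation}
For every block $c$, client $i$ computes
\[
(W_{i,t})_{t\in c}=\sigma\Big(\bigotimes_{t\in c}A_t(D_{i,t})\Big).
\]
This stage needs no communication.

\paragraph{Pruning Stage}
Some blocks will differ between clients. They are removed with a constant number of bits per block. For $r=0,1,\dots,\lceil\log_2B\rceil$ in turn, divide the blocks into consecutive groups of $2^r$, the last one possibly smaller. For each group, every client sends the federator a hash of its current entries in that group. The hash is a fresh public uniformly random linear map to $\F_2^{b+r}$. The federator announces whether the $k$ hashes coincide. If they do not, all clients overwrite the group with zeros.

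\paragraph{Query Stage}
The federator draws $q_1,\dots,q_k\in\F_2^T$ uniformly, subject to their sum being the $j$-th unit vector. Client $i$ receives $q_i$ and returns $\sum_tq_{i,t}W_{i,t}$.

\paragraph{Reconstruction Stage}
The federator outputs the sum of the $k$ answers.

\paragraph{Properties of the Scheme}
We state the guarantee of the scheme and then the converse. The proofs of both theorems are in the appendix.

\begin{theorem}[Achievability]\label{thm:scheme}
If $\delta_t(\beta)\le\eta$ for all $t$, the scheme hides the objective from $z_q$ clients, has error at most $\beta+\gamma$, and has cost
\[
C\le k\ell+4k(b+1)\Big(1+\frac{2\Delta(\beta)}{\eta}\Big).
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
For any tasks and any number of clients, every $\varepsilon$-hiding protocol with error at most $\beta$ has cost
\[
C\ge0.8\,e^{-\varepsilon}\Delta(\beta).
\]
\end{theorem}

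The converse has two steps. First, the joint transcript may depend strongly on $j$, but what it reveals about one client's data is determined by that client's own messages, whose law barely depends on $j$. A cheap protocol therefore reveals little about the datasets for a typical objective, given the population, even when this objective is the requested one. Second, we give \emph{the same dataset to all clients} for that objective. These inputs look nothing like independent samples, yet the law of the transcript hardly changes. A single client can thus simulate the whole federation on copies of its own data, and the result is a stable local algorithm.

\begin{corollary}[Characterization]\label{cor:equiv}
Let the $T$ objectives be copies of one task, and fix $z_q\ge1$ and $\gamma\in(0,1)$. With constants that depend only on $z_q$ and $\gamma$,
\begin{align*}
\min\{C^\star(\beta),T\}&\ge0.8\,T\delta(\beta),\\
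\min\{C^\star(\beta+\gamma),T\}&\le O(T\delta(\beta)+\ell).
\end{align*}
In particular:
\begin{enumerate}
\item If $C^\star(\beta)\le\xi T$, the task has a $\sqrt{40\xi}$-replicable algorithm that uses one client's dataset and has error at most $\beta+\sqrt{2.5\xi}$.
\item If the task has a $\nu$-replicable algorithm with error at most $\beta$ and $\nu\le\eta$, then $C^\star(\beta+\gamma)=O(\nu T+\ell)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\delta=\delta(\beta)$. The first inequality follows from Theorem~\ref{thm:converse} and $\delta\le1$. The second is Theorem~\ref{thm:scheme} if $\delta\le\eta$, and follows from $T\le T\delta/\eta$ otherwise.

For 1), we have $\delta\le1.25\xi$. Output $\sigma(A(D))$ for an optimal $A$. By \eqref{eq:cs} and Jensen's inequality, each of two runs differs from $\sigma(R)$ with probability at most $\sqrt{8\delta}$. By \eqref{eq:hel}, the error is at most $\beta+\sqrt{2\delta}$.

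For 2), let $A(x)$ be the law of $A(x;r)$ and let $R$ be the law of $A(D';r)$. Then $\hel(A(x),R)\le\Pr[A(x;r)\ne A(D';r)]$ by \eqref{eq:hel}. Hence $\delta\le\nu$, and Theorem~\ref{thm:scheme} applies.
\end{proof}

\section{Extension to Data Privacy}\label{sec:private}

Pruning tells all parties where the clients disagree. To obtain Definitions~\ref{def:clients} and~\ref{def:fed}, we omit it. Each client instead answers the query separately for every block,
\[
a_{i,c}=\sum_{t\in c}q_{i,t}W_{i,t}.
\]
The federator needs $Y=\sum_ia_{i,c(j)}$, where $c(j)$ is the block of $j$. This is the retrieval problem of~\cite{egger} with $B$ objectives in place of $T$. We solve it with one-time pads.

Client $1$ draws independent uniform keys $r_{i,c}\in\F_2^\ell$ and sets $K_c=\sum_ir_{i,c}$. It also draws $u_1,\dots,u_k\in\F_2^\ell$ uniformly, subject to their sum being zero. It sends $(r_{i,c})_c$, $(K_c)_c$ and $u_i$ to client $i$. The federator sends $q_i$ and a second query $q'_i\in\F_2^B$. The second queries are drawn independently of the first, and are uniform subject to their sum being the $c(j)$-th unit vector. Client $i$ returns
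\begin{equation}\label{eq:masked}
\tilde a_{i,c}=a_{i,c}+r_{i,c}\ \ (c\in[B]),\quad \tilde u_i=u_i+\sum_cq'_{i,c}K_c .
\end{equation}
Since $\sum_i\tilde u_i=K_{c(j)}$, the federator can compute $Y$.

\begin{theorem}[All Three Privacy Guarantees]\label{thm:private}
If $\delta_t(\beta)\le\eta$ for all $t$, this scheme hides the objective from $z_q$ clients, satisfies Definition~\ref{def:clients} for every $z_s$, and satisfies Definition~\ref{def:fed}. Its error is at most $\beta+\gamma$, and its cost is at most $5k\ell(1+2\Delta(\beta)/\eta)$.
\end{theorem}

\begin{proof}
No message received by a client depends on any dataset, and the queries of any $k-1$ clients are uniform. This gives Definitions~\ref{def:hide} and~\ref{def:clients}. Now fix the datasets, $\omega$ and the queries. The $\tilde a_{i,c}$ are independent and uniform. Given them, the $\tilde u_i$ are uniform subject to $\sum_i\tilde u_i=Y+\sum_i\tilde a_{i,c(j)}$. This law depends on the datasets only through $Y$, which gives Definition~\ref{def:fed}.

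If all clients agree on block $c(j)$, then $Y$ is their common $j$-th entry. The first paragraph of the proof of Theorem~\ref{thm:scheme} then bounds the error. The clients send $(k-1)(2B+1)\ell+k(B+1)\ell\le5kB\ell$ bits, and \eqref{eq:B} applies.
\end{proof}

The instability is now multiplied by $\ell$. This is a real cost of data privacy. In the \emph{noisy-copy task}, the population is a string $\theta\in\{0,1\}^\ell$ and $G_\theta=\{\theta\}$. A dataset equals $\theta$ with probability $1-p$ and is otherwise replaced by a uniform string. Returning the dataset shows that $\delta(0)\le p$. So for $p\le\eta$, Theorem~\ref{thm:scheme} gives error $\gamma$ at cost $O(pT+\ell)$.

\begin{theorem}[The Factor $\ell$ Is Needed]\label{thm:separation}
For $T$ copies of the noisy-copy task and any number of clients, every $0$-hiding protocol that satisfies Definition~\ref{def:clients} with $z_s=1$ and has error at most $\beta$ has cost
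\[
C\ge pT\big((1-\beta)\ell-1\big).
\]
\end{theorem}

\begin{remark}\label{rem:upload}
Charging the federator's messages adds only $O(k\sqrt{T\ell})$ bits to the order of the bounds in Theorems~\ref{thm:scheme} and~\ref{thm:private}. Put $w=\lceil\sqrt{T\ell}\rceil$. In the first scheme, arrange the entries in rows of length $w$ and apply one query of length $w$ to every row, as in~\cite{chor}. In the second, split the blocks to length at most $w$, which adds at most $T/w$ blocks, and apply one query of length $w$ to every block.
\end{remark}

\begin{remark}
The proofs of Theorems~\ref{thm:scheme} and~\ref{thm:private} use only the marginal law of each $D_{i,t}$. Both schemes therefore also work when a client uses one dataset for all objectives. The lower bounds do use independence across objectives.
\end{remark}

\section{Application to Classification and Comparison}\label{sec:class}

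Let $\cH$ be a class of binary classifiers on a finite domain, with VC dimension $d\ge1$. For each objective, the population is an arbitrary distribution of labeled examples, and every client has $m$ i.i.d.\ examples from it. A classifier is acceptable if its misclassification probability exceeds that of the best member of $\cH$ by at most $\alpha$. The next theorem also covers costs above one bit per objective.

\begin{theorem}[Agnostic Classification]\label{thm:class}
Let $0<\alpha\le1/40$ and $0<\beta\le1/10$.
\begin{enumerate}
\item There is an absolute constant $c_0>0$ such that, for all $m$ and $n$, every $0$-hiding protocol with error at most $\beta$ has cost
\[
C\ge c_0\,T\min\Big\{\frac{d^2}{m\alpha^2},\ \frac d\alpha\Big\}.
\]
This holds even if the output need not belong to $\cH$.
\item Let $\Lambda=\ln(6|\cH|/\beta)$ and $k=z_q+1$. If $m\ge8\Lambda/\alpha^2$, then, with an absolute constant,
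\[
C^\star(\beta)=O\Big(k\Big(\frac{T\Lambda^2}{m\alpha^2}+\Lambda+\log k\Big)\Big).
\]
In this range, also $\delta(\beta)\le\Lambda^2/(m\alpha^2)$.
\end{enumerate}
\end{theorem}

Let $\cH$ consist of all labelings of $s$ public samples, and fix $\beta$ and $z_q$. Then $d=s$ and $\Lambda=\Theta(s)$. For $m\ge8\Lambda/\alpha^2$ the two bounds match:
\begin{equation}\label{eq:law}
C^\star(\beta)=\Theta\Big(\frac{Ts^2}{m\alpha^2}\Big)+O(s).
\end{equation}

To compare this with~\cite{egger}, put $\bar\rho=s/(m\alpha^2)$. Learning one objective takes order $s/\alpha^2$ examples, so $\bar\rho$ is the number of clients' worth of data that it needs. For $m\ge s/\alpha$, our lower bound reads $\Omega(T\bar\rho)$ label vectors. Hence, when $\rho\approx\bar\rho\ge1$ clients have to pool their data, no protocol avoids the factor $T\rho$ of~\cite{egger}. A task assignment cannot give an objective to less than one client. By \eqref{eq:law}, the optimal cost nevertheless keeps falling as $T\bar\rho$ for $\bar\rho\ll1$, until it reaches $O(1)$ label vectors at $m\approx Ts/\alpha^2$.

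The upper bound in \eqref{eq:law} provides objective-hiding only. If $m\ge\Lambda^2/(\eta\alpha^2)$, Theorem~\ref{thm:private} provides all three guarantees with $O(1+Ts^2/(m\alpha^2))$ label vectors. Table~\ref{tab} summarizes the general bounds.

\begin{table}[t]
\caption{Cost in bits for $\ell$-bit answers. Our upper bounds assume $\delta_t\le\eta$, fix $z_q$ and $\gamma$, and add $\gamma$ to the error.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Result & Output & Data privacy & Cost\\
\midrule
\cite{egger} & exact sum & yes & $\ge2T\rho\ell$\\
Theorem~\ref{thm:scheme} & acceptable & no & $O(\Delta+\ell)$\\
Theorem~\ref{thm:private} & acceptable & yes & $O(\ell\Delta+\ell)$\\
Any protocol & acceptable & either & $\ge0.8\Delta$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Unlabeled Public Data]
Fix $\beta$, and suppose that each objective comes with $O(d\log(1/\alpha)/\alpha)$ unlabeled public samples from its population. Keep one member of $\cH$ for each labeling of these samples. With probability $1-\beta$, every member of $\cH$ then disagrees with some kept member on mass at most $\alpha$~\cite{abm}. By Sauer's lemma, the kept class has $\Lambda=O(d\log(1/\alpha))$, and part 2) applies to it with $\alpha$ and $\beta$ doubled in the final guarantee. Part 1) still holds, because its proof fixes the distribution of the unlabeled samples. The leading terms then match within $O(\log^2(1/\alpha))$ for every class of VC dimension $d$.
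\end{remark}

\section{Conclusion}

For i.i.d.\ clients and independent objectives, the cost of objective-hiding in the sublinear regime is the total instability of the tasks. This holds up to constants that depend on the collusion size and the error slack, and up to the length of one answer. Neither more clients nor more rounds can substitute for replicability of the local learning task.

We leave open the best dependence on $z_q$, a task-by-task characterization under data privacy, and a characterization for general tasks whose cost exceeds one bit per objective. Computationally efficient versions of the sampling stage would also be of interest.

\appendix

\subsection{Proof of Theorem~\ref{thm:scheme}}

Fix the populations, and let $R_t$ attain the minimum in $F_{\theta_t}(A_t)$. For the block $c$ that contains $j$, define the reference sample $W^\ast=\sigma(\bigotimes_{t\in c}R_t)$. Its entry $W_j^\ast$ is acceptable with probability at least $1-\beta$. By \eqref{eq:cs}, subadditivity and Jensen's inequality, the sample of client $i$ on block $c$ differs from $W^\ast$ with probability at most
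\[
\Big(8\sum_{t\in c}\E\,\hel(A_t(D_{i,t}),R_t)\Big)^{1/2}\le\sqrt{8\eta}=\frac{\gamma}{2k}.
\]
So all clients hold $W^\ast$ with probability at least $1-\gamma/2$.

In that case block $c$ survives level $0$ of the pruning. Call a group \emph{inconsistent} if the clients' entries in it are not all equal right after its test. This requires a hash collision between two strings fixed before the hash is drawn. A group of level $r$ is therefore inconsistent with probability at most $2^{-b-r}$. A group of level $r+1$ is erased only if one of its at most two subgroups is inconsistent. The probability that block $c$ is erased at a positive level, or that the top group is inconsistent, is thus at most
\[
\sum_{r\ge0}2\cdot2^{-b-r}=4\cdot2^{-b}\le\gamma/2 .
\]
Outside these events, the clients hold identical databases with $j$-th entry $W_j^\ast$, and the answers add up to $W_j^\ast$. The error is at most $\beta+\gamma$.

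Nothing before the query stage depends on $j$, and any $k-1$ queries are uniform and independent of the earlier stages. This proves objective-hiding. Finally, level $r$ has at most $2B/2^r$ groups. Each client sends at most $\sum_{r\ge0}2B(b+r)2^{-r}=4B(b+1)$ hash bits and $\ell$ answer bits. The cost bound follows from \eqref{eq:B}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:converse}}

The transcript $\Pi$ consists of $\omega$, all messages, and the output. The local transcript $\Pi_i$ consists of $\omega$ and the messages on the links of client $i$. A transcript occurs exactly when the private randomness of each party makes it send its messages in response to those it receives. Hence
\begin{equation}\label{eq:rect}
\Pr[\Pi=\pi\mid\omega,\,D=x]=\phi_0(\pi;j)\prod_{i=1}^n\phi_i(\pi_i;x_i),
\end{equation}
where only $\phi_0$ depends on $j$. The same holds for every prefix of $\Pi$, and $\phi_i$ changes only when client $i$ sends a message.

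In particular, given the past transcript, each message of the federator and its output are independent of the datasets. The conditional entropy of a client's message is at most $\ln2$ times its expected length. By the chain rule,
\begin{equation}\label{eq:cost}
\I(D;\Pi\mid U)\le(\ln2)\,\E[\text{bits sent by clients}]
\end{equation}
whenever $(D,U)$ is independent of the protocol's randomness.

Fix $\theta=(\theta_1,\dots,\theta_T)$. Write $\I_j$ and $\E_j$ for information and expectation when the index is $j$, and put
\[
J_t(\theta)=\sum_{i=1}^n\I_t(D_{i,t};\Pi).
\]
The quantities $J_t$ refer to $T$ different executions. The first lemma bounds their sum by the cost of one execution.

\begin{lemma}\label{lem:spread}
Every $\varepsilon$-hiding protocol satisfies $\sum_tJ_t(\theta)\le e^\varepsilon C\ln2$.
\end{lemma}

\begin{proof}
By \eqref{eq:rect} and independence of the clients, the posterior of $D_i$ given $\Pi=\pi$ is proportional to its prior times $\phi_i(\pi_i;\cdot)$. It depends only on $\pi_i$, and not on $j$. Let $K_{i,t}(\pi_i)\ge0$ be the divergence of the posterior of $D_{i,t}$ from its prior. Then
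\begin{align*}
\I_t(D_{i,t};\Pi)&=\E_tK_{i,t}(\Pi_i)\\
&\le e^\varepsilon\,\E_1K_{i,t}(\Pi_i)=e^\varepsilon\,\I_1(D_{i,t};\Pi),
\end{align*}
where the inequality is Definition~\ref{def:hide}. All $D_{i,t}$ are independent, so $\sum_{i,t}\I_1(D_{i,t};\Pi)\le\I_1(D;\Pi)$. Apply \eqref{eq:cost}.
\end{proof}

Now let the index be $t$. For a dataset $x$ and $S\subseteq[n]$, let $p^x_S$ be the law of $\Pi$ when $D_{i,t}=x$ for all $i\in S$ and all other datasets are drawn according to $\theta$. The law $p_\emptyset=p^x_\emptyset$ is that of a real execution.

\begin{lemma}[Cloning]\label{lem:clone}
For every $n$,
\[
\E_{x\sim P_{\theta_t}}\hel(p^x_{[n]},p_\emptyset)\le1.75\,J_t(\theta).
\]
\end{lemma}

\begin{proof}
We first prove Jayram's inequality~\cite{jayram} in the form we need. Fix $x$ and drop it from the notation. Take densities with respect to the law of $\omega$ times counting measure. By \eqref{eq:rect}, $p_S$ is a product in which the factor of client $i$ depends on $S$ only through whether $i\in S$. For disjoint $S,S'$ this gives $p_Sp_{S'}=p_\emptyset\,p_{S\cup S'}$, and so
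\begin{equation}\label{eq:cut}
\hel(p_{S\cup S'},p_\emptyset)=\hel(p_S,p_{S'}).
\end{equation}
Any vectors $v_1,\dots,v_r$ in a Hilbert space satisfy
\[
\sum_{a<a'}\|v_a-v_{a'}\|^2=r\sum_a\|v_a\|^2-\Big\|\sum_av_a\Big\|^2 .
\]
Apply this to $v_a=\sqrt{p_{S_a}}-\sqrt{p_\emptyset}$ for disjoint sets $S_1,\dots,S_r$, with $r$ even. By \eqref{eq:cut},
\[
\sum_{a<a'}\hel(p_{S_a\cup S_{a'}},p_\emptyset)\le r\sum_a\hel(p_{S_a},p_\emptyset).
\]
A uniform perfect matching of $[r]$ contains each pair with probability $1/(r-1)$. We can therefore merge the sets in pairs so that $\sum_a\hel(p_{S_a},p_\emptyset)$ grows by a factor of at most $r/(r-1)$. Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. Since $\prod_{u\ge1}(1-2^{-u})^{-1}<3.5$,
\[
\hel(p^x_{[n]},p_\emptyset)\le3.5\sum_{i=1}^n\hel(p^x_{\{i\}},p_\emptyset).
\]
Now average over $x\sim P_{\theta_t}$. The law $p^x_{\{i\}}$ is that of the real transcript given $D_{i,t}=x$. By \eqref{eq:hel}, the $i$-th term has mean at most $\frac12\I_t(D_{i,t};\Pi)$.
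\end{proof}

It remains to build local algorithms that do not know $\theta$. Fix $\zeta>0$. For each $t$, there is a finitely supported prior $\mu_t$ such that
\begin{equation}\label{eq:minimax}
\E_{\theta_t\sim\mu_t}F_{\theta_t}(A)\ge\delta_t(\beta)-\zeta\quad\text{for every }A.
\end{equation}
Indeed, the compact sets $\{A:F_{\theta_t}(A)\le\delta_t(\beta)-\zeta\}$ have empty intersection, so finitely many of them do. The minimax theorem, applied to these finitely many continuous convex functions, gives \eqref{eq:minimax}.

Define $A_t(x)$ as follows. Draw $\theta_u\sim\mu_u$ independently for $u\ne t$, and draw all clients' datasets for these objectives. Give every client the dataset $x$ for objective $t$. Simulate the protocol with index $t$ and return its output.

Let $R_{\theta_t}$ be the law of the output of a real execution with index $t$, averaged over the same $\theta_u$. Correctness gives $R_{\theta_t}(G_{\theta_t})\ge1-\beta$, so it is an admissible reference. By \eqref{eq:minimax}, joint convexity, data processing and Lemma~\ref{lem:clone},
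\[
\delta_t(\beta)-\zeta\le\E_{\theta_t}\E_{x}\,\hel(A_t(x),R_{\theta_t})\le1.75\,\E_\theta J_t(\theta),
\]
where $\theta\sim\mu_1\otimes\dots\otimes\mu_T$. Sum over $t$, apply Lemma~\ref{lem:spread}, and let $\zeta\to0$. This gives $\Delta(\beta)\le1.75(\ln2)e^\varepsilon C\le1.25\,e^\varepsilon C$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:separation}}

In this proof, information is measured in bits. Draw the $\theta_t$ independently and uniformly, and write $\theta_{-t}$ for all of them except $\theta_t$. Let $N_{i,t}$ indicate that $D_{i,t}$ was replaced by a uniform string. The datasets are independent given $(\theta,N)$. By \eqref{eq:cost},
\begin{align*}
C&\ge\sum_{i,t}\I(D_{i,t};\Pi_i\mid\theta,N)\\
&\ge\sum_{i,t}\I(D_{i,t};\Pi_i\mid\theta,N_{i,t})\\
&=p\sum_{i,t}\I(D_{i,t};\Pi_i\mid\theta,N_{i,t}=1).
\end{align*}
The second step holds because the other indicators are independent of $D_{i,t}$ given $(\theta,N_{i,t})$.

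The two privacy assumptions say that $\Pi_i$ is obtained from $D_i$ by a channel that depends neither on $j$ nor on the other datasets. Moreover, the law of $D_i$ given $\theta$ and $N_{i,t}=1$ equals its law given only $\theta_{-t}$. In both cases $D_{i,t}$ is uniform and independent of the other coordinates. Therefore
\begin{equation}\label{eq:sep}
C\ge p\sum_t\sum_i\I_t(D_{i,t};\Pi_i\mid\theta_{-t}).
\end{equation}

Fix $t$ and $\theta_{-t}$, and let the index be $t$. The datasets for the other objectives now act as private randomness. Put $X_i=D_{i,t}$ and $X=(X_i)_i$. Consider a message $M$ of client $i$, with past transcript $\Pi^<$ and local past $\Pi_i^<$. By \eqref{eq:rect}, the law of $M$ given $(X,\Pi^<)$ depends only on $(X_i,\Pi_i^<)$. Hence
\begin{align*}
\I(X;M\mid\Pi^<)&\le\Ent(M\mid\Pi_i^<)-\Ent(M\mid X_i,\Pi_i^<)\\
&=\I(X_i;M\mid\Pi_i^<).
\end{align*}
The federator's steps contribute nothing to $\I(X;\Pi)$. Summing over all steps gives
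\[
\sum_i\I(X_i;\Pi_i)\ge\I(X;\Pi)\ge\I(\theta_t;Y)\ge(1-\beta)\ell-1,
\]
by data processing and Fano's inequality. Substitute this in \eqref{eq:sep}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:class}}

Among very many clients, some have far more examples of a given point than average. The following lemma handles them without any dependence on $n$. Its proof is a truncation argument of the type used by Gundy~\cite{gundy}.

\begin{lemma}\label{lem:mart}
Let $M_1,\dots,M_n$ be bounded martingales over finitely many steps of a common filtration. Suppose that they start at zero and that at most one of them changes at each step. Let $v_i$ be their final values. For $\mu>0$, put $\psi(v)=\min\{v^2/\mu,|v|\}$ and $\Psi=\sum_i\E\psi(v_i)$. Then
\[
\E\Big|\sum_iv_i\Big|\le2\sqrt{\mu\Psi}+16\Psi .
\]
\end{lemma}

\begin{proof}
Stop $M_i$ when its absolute value first exceeds $\mu$. Let $V_i$ be the event that this happens, and let $w_i$ be the final value of the stopped martingale. By optional stopping, $\mu\Pr[V_i]\le\E|w_i|\ind_{V_i}\le\E|v_i|\ind_{V_i}$. Since $|v|\le\mu/2+2\psi(v)$,
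\[
\E|v_i|\ind_{V_i}\le\tfrac12\E|v_i|\ind_{V_i}+2\E\psi(v_i).
\]
As $v_i=w_i$ outside $V_i$, it follows that
\begin{equation}\label{eq:after}
\sum_i\E|v_i-w_i|\le2\sum_i\E|v_i|\ind_{V_i}\le8\Psi .
\end{equation}

Let $\varphi(v)=v^2$ for $|v|\le2\mu$, and $\varphi(v)=4\mu|v|-4\mu^2$ otherwise. This function is convex and satisfies $\varphi\le4\mu\psi$. For $|v|\le\mu$, we have $\varphi''=2$ on $(v-\mu,v+\mu)$, so for every $e$,
\[
\varphi(v+e)-\varphi(v)-\varphi'(v)e\ge\mu\psi(e).
\]
A stopped martingale moves only from points with $|v|\le\mu$. Its increments $e_{i,r}$ thus satisfy
\[
\mu\sum_r\E\psi(e_{i,r})\le\E\varphi(w_i)\le\E\varphi(v_i)\le4\mu\,\E\psi(v_i).
\]
Only one martingale moves at a time. Hence the increments $e_r=\sum_ie_{i,r}$ satisfy $\sum_r\E\psi(e_r)\le4\Psi$.

Split $e_r$ into $e_r\ind_{|e_r|\le\mu}$ and $e_r\ind_{|e_r|>\mu}$, and subtract from each part its conditional mean. The two means cancel. The centered small parts are orthogonal, so their sum has second moment at most $4\mu\Psi$. The centered large parts have total expected absolute value at most $8\Psi$. Thus $\E|\sum_iw_i|\le2\sqrt{\mu\Psi}+8\Psi$. Add \eqref{eq:after}.
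\end{proof}

\emph{Lower bound.} Identify a shattered set with $[d]$, and put $a=20\alpha\le1/2$. For $\vartheta\in[-a,a]^d$, consider the population in which the point $x$ is uniform on $[d]$ and its label $y\in\{\pm1\}$ has mean $\vartheta_x$. Draw the parameters of all $T$ objectives independently and uniformly.

Let the index be $t$, write $\vartheta$ for the parameter of objective $t$, and let $Y_x$ be the label that the output assigns to $x$. The excess error is $\frac1{2d}\sum_x(|\vartheta_x|-\vartheta_xY_x)$. It never exceeds $a$, so its mean is at most $\alpha+a/10=3a/20$. Since $\E|\vartheta_x|=a/2$,
\[
\E\sum_x\vartheta_xY_x\ge da/5 .
\]
Let $g_x$ be the mean of $Y_x$ given all parameters. It is a polynomial in $\vartheta$. Write $\partial_x$ for the derivative in $\vartheta_x$. Integration by parts gives $\E[\vartheta_xg_x]=\frac12\E[(a^2-\vartheta_x^2)\,\partial_xg_x]$. Therefore
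\begin{equation}\label{eq:finger}
\E\sum_x|\partial_xg_x|\ge\frac{2d}{5a}=\frac{d}{50\alpha}.
\end{equation}

Now fix all parameters. The score of a dataset $D$ for $\vartheta_x$ is
\[
S_x(D)=\sum_{(x',y)\in D}\ind_{x'=x}\,\frac{y}{1+y\vartheta_x}.
\]
Put $v_{i,x}=\E[S_x(D_{i,t})\mid\Pi]$. Differentiating the law of the datasets gives $\partial_xg_x=\E[Y_x\sum_iv_{i,x}]$, and so $|\partial_xg_x|\le\E|\sum_iv_{i,x}|$.

Given $x'=x$, the variable $y/(1+y\vartheta_x)$ has mean zero and absolute value at most $2$. Put $\mu=m/d$. Using $e^w\le1+w+w^2$ for $|w|\le1$, we obtain
\[
\ln\E\exp\Big(\sum_xu_xS_x(D)\Big)\le4\mu\sum_xu_x^2
\]
whenever all $|u_x|\le1/2$. By the Donsker--Varadhan inequality, the divergence of the posterior of $D_{i,t}$ from its prior is at least $\sum_x(u_xv_{i,x}-4\mu u_x^2)$. Choose
\[
u_x=\tfrac18\operatorname{sign}(v_{i,x})\min\{|v_{i,x}|/\mu,1\}.
\]
Then the $x$-th term is at least $\psi(v_{i,x})/16$. With $\Psi_x=\sum_i\E\psi(v_{i,x})$, we conclude that $\sum_x\Psi_x\le16J_t$.

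For fixed $x$, the conditional means of $S_x(D_{i,t})$ given the prefixes of $\Pi$ are bounded martingales that start at zero. By \eqref{eq:rect}, the $i$-th one changes only when client $i$ sends a message. Lemma~\ref{lem:mart} and the Cauchy--Schwarz inequality give
\[
\sum_x|\partial_xg_x|\le8\sqrt{mJ_t}+256J_t .
\]
Average over the parameters, and use Jensen's inequality and \eqref{eq:finger}. One of the two terms must be at least $d/(100\alpha)$, so
\[
\E J_t\ge\min\Big\{\frac{d^2}{800^2\,m\alpha^2},\ \frac{d}{25600\,\alpha}\Big\}.
\]
Summing over $t$ and applying Lemma~\ref{lem:spread} proves part 1).

\emph{Upper bound.} Let $L(f)$ and $\hat L_D(f)$ be the true and empirical errors of $f\in\cH$. Use the Gibbs distribution $p_D(f)\propto e^{-\lambda\hat L_D(f)}$ with $\lambda=2\Lambda/\alpha$, and let $\hat f\sim p_D$. By Hoeffding's inequality and $m\ge8\Lambda/\alpha^2$, all empirical errors are within $\alpha/4$ of the true ones, except with probability $\beta/3$. Also, $\hat L_D(\hat f)$ exceeds its minimum by more than $\alpha/2$ with probability at most $|\cH|e^{-\lambda\alpha/2}\le\beta/3$. So $\hat f$ is acceptable except with probability $2\beta/3$.

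Let $D'$ be an independent dataset, and put $K=\E\,\KL(p_D\|p_{D'})$. We bound $K$ by a known calculation~\cite{xu,aminian}. The sum of $\KL(p_D\|p_{D'})$ and $\KL(p_{D'}\|p_D)$ equals
\[
\lambda\sum_f\big(p_D(f)-p_{D'}(f)\big)\big(\hat L_{D'}(f)-\hat L_D(f)\big).
\]
Taking expectations gives $K=\lambda\,\E[L(\hat f)-\hat L_D(\hat f)]$. For losses in $[0,1]$, the last expectation is at most $(\I(D;\hat f)/(2m))^{1/2}$~\cite[Theorem~1]{xu}. By convexity, $\I(D;\hat f)\le K$. Hence
\[
K\le\frac{\lambda^2}{2m}=\frac{2\Lambda^2}{m\alpha^2}.
\]
With the law of $\hat f$ as the reference, \eqref{eq:hel} gives $\delta(\beta)\le\I(D;\hat f)/2\le\Lambda^2/(m\alpha^2)$.

For the protocol we use a result of Braverman and Rao~\cite[Theorem~2.1]{br}. Suppose a sender knows $p$ and a receiver knows $q$. With a public coin and $O(\KL(p\|q)+\log(1/\epsilon')+1)$ expected bits, the sender obtains a sample from $p$, and the receiver obtains the same sample with probability at least $1-\epsilon'$. In their protocol, the sender's sample is determined by $p$ and the public coin. The number of rounds is bounded when $p/q$ is bounded, as it is for Gibbs distributions.

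Client $1$ runs this protocol with each client $i=2,\dots,k$. It uses the same public coin each time, with $p=\bigotimes_tp_{D_{1,t}}$, $q=\bigotimes_tp_{D_{i,t}}$ and $\epsilon'=\beta/(3k)$. This costs $O(k(TK+\log(k/\beta)))$ bits and does not depend on $j$. Except with probability $\beta/3$, all $k$ clients now hold the same $T$ classifiers. The query stage of Section~\ref{sec:scheme} retrieves the $j$-th one with $k\lceil\log_2|\cH|\rceil$ further bits and hides $j$ from $z_q$ clients. The total error is at most $\beta$, which proves part 2). \hfill$\square$

\end{document}
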